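# The Optimal Rate of Model Combination in a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with covariates, a player who knows a correct $D$-dimensional linear model for each arm can exploit the gaps between the arms. When the gaps are bounded away from zero, the regret is of order $D$ up to logarithmic factors. We determine what is lost when the correct models are hidden in a long list of candidates. A model combining strategy matches the gap-dependent regret bound of the best candidate, chosen separately for each arm, up to a remainder $N^{1/2}D^{1/4}$ and factors polylogarithmic in the horizon $N$ and the length of the list. We prove that this remainder is necessary, and we find the optimal tradeoff between candidates of different dimensions. The covariate sequence is arbitrary, and the candidates may be non-nested and misspecified. As an application, one strategy attains the minimax rate for arm-specific multi-index models over a range of margin conditions, without knowing the subspaces, their dimensions, the smoothness or the margin.

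**Keywords:** contextual bandit problem, model combination, oracle inequality, margin condition, dimension reduction

## 1. Introduction

In a bandit problem with covariates, a player observes a covariate, pulls one of $l$ arms, and sees the reward of that arm only. The problem goes back to Woodroofe (1979). Its nonparametric theory was developed by Yang and Zhu (2002), Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Two features govern the regret: the complexity of the mean reward functions, and how often the leading arms are nearly tied.

The player rarely knows which model describes which arm. In regression this matters little, because $m$ candidates can be combined at an extra cumulative squared error of order $\log m$ (Tsybakov, 2003; Yang, 2004; Audibert, 2009). Qian and Yang (2016) brought model combination to bandits with covariates, with separate weights and a separate dimension reduction for each arm, and proved strong consistency. They asked whether a combined strategy can satisfy an oracle inequality relative to the best candidate, and whether it can attain adaptive minimax rates. They also left open the theory of their dimension reduction step.

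Later work gives partial answers. Methods that combine whole bandit algorithms pay a factor polynomial in $m$ (Agarwal et al., 2017). Reductions to regression give regret $\tilde O(\sqrt{N(D+\log m)})$ for candidates of dimension $D$ (Foster and Rakhlin, 2020), but this bound does not improve when the arms are well separated. The gap-dependent bounds of Foster et al. (2021) involve a disagreement coefficient, which can be of order $mD$ for a union of models. Papini et al. (2021) obtain gap-dependent bounds logarithmic in $m$ when every candidate is correct. Tirinzoni et al. (2022) allow incorrect candidates, with bounds that deteriorate as these become harder to detect.

A related line of work concerns unknown complexity. Foster et al. (2019) obtain regret $\tilde O(N^{2/3}D^{1/3})$ for nested linear models under an eigenvalue condition. Marinov and Zimmert (2021) show that optimal model selection is impossible for general classes. For a covariate density bounded below, Gur et al. (2022) show that adaptation to smoothness can fail under a margin condition, and they restore it by assuming self-similarity. Ma and Cai (2025) prove similar results for arm-specific single-index models with monotone responses. Dey et al. (2026) study monotone multi-index models with a common projection.

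We determine the cost of combining a long list of linear models, a class that includes histograms, splines and finite kernel expansions on arbitrary projections of the covariate. Suppose that the list has polynomial length, each arm follows some candidate of dimension at most $D$, and all positive gaps are at least $\Delta$. Up to logarithmic factors, the minimax regret is

$$\underbrace{\min\{\sqrt{ND},\,D/\Delta\}}_{\text{correct models known}}\;+\;\underbrace{N^{1/2}D^{1/4}}_{\text{cost of combining}}.$$

For a constant gap and $D=N^{1/2}$, knowing the models gives $N^{1/2}$, the regression reduction gives $N^{3/4}$, and the correct order is $N^{5/8}$. The upper bound comes from an oracle inequality that holds for every configuration of gaps and allows all candidates to be wrong.

Several ingredients have earlier sources. That the fit of a linear model can be assessed from about $\sqrt D$ observations is shown by Kong and Valiant (2018), and was first used in bandits by Foster et al. (2019). Our layers come from Auer (2002), and our voting rule is a form of halving (Littlestone, 1988). Forecasters that trade requests against mistakes appear in Sayedi et al. (2010), and online leverage sampling in Cohen et al. (2016). One of our tests is related to multicalibration (Hébert-Johnson et al., 2018). What we add is a sampling scheme that trains the whole list for about the cost of one candidate, together with tests that charge a candidate for its bias only, so that estimation error need not be paid for by uniform exploration.

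Section 2 states the problem and Section 3 the strategy. Section 4 gives the oracle inequality, its optimality and the application to dimension reduction. Section 5 concludes, and the proofs are in Appendix A.

## 2. Problem Setup

There are $l\ge2$ arms and a known horizon $N\ge2$. At time $n$ the player sees $X_n\in\mathcal X$ and pulls arm $I_n$.

**Assumption 0.** *The covariate sequence is generated before the game, in an arbitrary way. Given this sequence, the reward of arm $i$ at time $n$ lies in $[0,1]$, has mean $f_i(X_n)$, and is independent of the past and of the player's randomization.*

The reward variance is unknown and may depend on the arm and the covariate. With $f^*=\max_i f_i$, define the regret and the number of near ties by

$$R_N=\sum_{n=1}^N\big(f^*(X_n)-f_{I_n}(X_n)\big),\qquad G(\epsilon)=\#\{n:\ 0<f^*(X_n)-f_i(X_n)\le\epsilon\text{ for some }i\}.$$

A *candidate* $s\in\{1,\dots,m\}$ is a known map $\phi_s:\mathcal X\to\mathbb R^{D_s}$ with $\|\phi_s(x)\|\le1$ and $1\le D_s\le N$. Its approximation error for arm $i$ is

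$$\mathcal E_{i,s}=\min_{\|\theta\|\le N}\sum_{n=1}^N\big(f_i(X_n)-\theta^\top\phi_s(X_n)\big)^2. \tag{1}$$

It is *correct* for arm $i$ if $f_i=\theta^\top\phi_s$ for some $\|\theta\|\le N$. It is a *histogram* if $\phi_s(x)$ indicates the cell of $x$ in a partition with $D_s$ cells.

Some consequences of the main theorem use a margin condition. Let $f_{(1)}(x)\ge f_{(2)}(x)$ be the two largest of $f_1(x),\dots,f_l(x)$.

**Assumption 1.** *The covariates are i.i.d., and $P(f_{(1)}(X)-f_{(2)}(X)\le\epsilon)\le C_0\epsilon^\alpha$ for all $\epsilon>0$, where $\alpha\ge0$ and $C_0\ge8^\alpha$.*

Let $L$ be the smallest odd integer at least $100\log(2lmN)$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

## 3. Algorithm

The strategy has one parameter $\lambda\ge1$, which sets the amount of exploration used to check the candidates. It is built from *forecasters*. When shown a covariate, a forecaster for arm $i$ either requests the reward of that arm or returns a forecast of its mean. For a forecaster of accuracy $\gamma$, a forecast that is off by more than $\gamma$ is a *mistake*. The *cost* of a forecaster is its number of requests plus its number of mistakes.

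### 3.1 Allocation

Put $K=\lceil\log_2N\rceil$ and $\gamma_k=2^{-k}$. Each pair $(k,i)$ with $1\le k\le K$ has its own forecaster of accuracy $\gamma_k$. At time $n$, let $\mathcal A_1$ contain all arms, and proceed through the levels $k=1,\dots,K$.

- If $\mathcal A_k$ contains one arm, pull it and end the round.
- Otherwise show $X_n$ to the forecasters $(k,i)$, $i\in\mathcal A_k$, in increasing order of $i$. As soon as one makes a request, pull its arm, give it the reward, and end the round.
- If there is no request, let $\mathcal A_{k+1}$ consist of the arms in $\mathcal A_k$ whose forecast is within $2\gamma_k$ of the largest.

If all levels are passed, pull any arm of $\mathcal A_{K+1}$. Rewards that were not requested are discarded.

### 3.2 The Model Combining Forecaster

A forecaster of accuracy $\gamma$ cuts its input into blocks of lengths $T=1,2,4,\dots$ and starts afresh in each. Within a block it uses the testing probability

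$$\pi=\min\{1,\lambda/(\gamma\sqrt T)\}.$$

A block is divided into *stages* with budgets $\beta=1,2,4,\dots$. A stage begins with $S=\{s:D_s\le\beta\}$ and ends when $S$ is empty. A stage is divided into *epochs*, during which $S$ is fixed. An epoch uses only its own data. Denote its inputs by $x_1,x_2,\dots$ and their rewards, observed or not, by $Y_1,Y_2,\dots$. Write $\phi_{s,t}=\phi_s(x_t)$, and let $\Phi_s$ be the matrix with rows $\phi_{s,t}^\top$. On input $x_t$ the forecaster performs the following steps.

**STEP 1.** *Assign a priority $z_t$.* For $z\in\{1/T,2/T,4/T,\dots,1\}$ and $s\in S$, define

$$J_t(z)=\{u<t:z_u\ge z\}\cup\{t\},\qquad \Sigma_{s,t}(z)=N^{-2}I+\sum_{u\in J_t(z)}\phi_{s,u}\phi_{s,u}^\top,$$

and the leverage $v_{s,t}(z)=\phi_{s,t}^\top\Sigma_{s,t}(z)^{-1}\phi_{s,t}<1$. Let $z_t$ be the smallest $z$ such that

$$\frac1{|S|}\sum_{s\in S}v_{s,t}(z)\le z.$$

Put $v_{s,t}=v_{s,t}(z_t)$. Row $t$ of the lower triangular matrix $H_s$ has entries $H_s(t,u)=\phi_{s,t}^\top\Sigma_{s,t}(z_t)^{-1}\phi_{s,u}$ for $u\in J_t(z_t)$, and zero elsewhere.

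**STEP 2.** *Decide whether to request.* Put $w_t=\min\{1,48^2Lz_t/\gamma^2\}$. For $b=1,\dots,L$, draw a fitting coin $\xi_{t,b}\sim\mathrm{Bernoulli}(w_t)$ and two testing coins $\zeta_{t,b},\zeta'_{t,b}\sim\mathrm{Bernoulli}(\pi)$, all independently. Request $Y_t$ if any coin equals one.

**STEP 3.** *Forecast.* For $s\in S$ compute

$$\hat y_{s,t}=\operatorname*{median}_{b\le L}\ \sum_{u\le t}H_s(t,u)\,\xi_{u,b}Y_u/w_u.$$

If no request was made, return a median of $\{\hat y_{s,t}:s\in S\}$.

**STEP 4.** *Test the candidates.* For $s\in S$, let $O_s$ be the set of $u\le t$ at which all fitting coins are zero and $v_{s,u}\le4z_u$. For every $s'\in\{1,\dots,m\}$, form the following subspaces of $\mathbb R^t$.

(i) Take the vectors $(I-H_s)\Phi_{s'}\theta$, $\theta\in\mathbb R^{D_{s'}}$, with their coordinates outside $O_s$ set to zero.

(ii) If $s'$ is a histogram, sort the points of $O_s$ in each of its cells by increasing $\hat y_{s,u}$, breaking ties by time. Cut each sorted list into consecutive groups of sizes $1,2,4,\dots$, the last possibly incomplete. Take the span of all the group indicators. Form another subspace in the same way from the decreasing order.

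Each subspace has dimension at most $LD_{s'}$. For each, let $\Pi$ be its orthogonal projection, put $A=\Pi(I-H_s)$, and compute

$$U=\operatorname*{median}_{b\le L}\ \langle AZ_b,AZ'_b\rangle,\qquad Z_b=(\zeta_{u,b}Y_u/\pi)_{u\le t},\quad Z'_b=(\zeta'_{u,b}Y_u/\pi)_{u\le t}.$$

Mark $s$ as rejected if $U>10\Gamma_{s'}$ in any of these tests, where

$$\Gamma_{s'}=L^3\big(\beta+D_{s'}+\sqrt{D_{s'}}/\pi\big).$$

**STEP 5.** *Update the list.* Once at least $|S|/8$ candidates have been marked, remove them from $S$ and end the epoch.

Step 1 averages the leverages, so a small minority of uncertain candidates cannot force requests. Step 4 checks each member of $S$ against the whole list, including candidates too large to fit within the current budget. The running time is polynomial in $l$, $m$ and $N$.

## 4. Finite-Time Regret Analysis

### 4.1 Oracle Inequality

**Theorem 1.** *Suppose Assumption 0 holds. With probability at least $1-1/N$, simultaneously for all $\epsilon\in(0,1]$,*

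$$R_N\le\epsilon\,G(\epsilon)+CL^8\sum_{i=1}^l\min_{1\le s\le m}\left\{\frac{D_s+\mathcal E_{i,s}}{\epsilon}+\sqrt N\Big(\lambda+\frac{\sqrt{D_s}}{\lambda}\Big)\right\}. \tag{2}$$

Without the term containing $\sqrt N$, this is the bound available to a player who is told which candidate to use for each arm (Remark 1 in the appendix). That term is therefore the cost of combining. It does not depend on the gaps or on any separation between candidates.

If all dimensions are at most $D$, the choice $\lambda=D^{1/4}$ makes it at most $2N^{1/2}D^{1/4}$. The choice $\lambda=1$ needs no tuning. For fixed $l$ it gives, even with no gaps, regret $\tilde O(\max_i\min_s\sqrt{N(D_s+\mathcal E_{i,s})})$.

### 4.2 Optimality of the Remainder

**Theorem 2.** *Let $2\le D\le N$ and $N\ge2^{24}$. There are a list of at most $N^3$ histograms, each with at most $D$ cells, and a family of instances with the following properties.*

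*(a) The covariates are i.i.d. uniform on a cube, the rewards are Bernoulli, $f_{(1)}-f_{(2)}\ge1/8$, and every arm has a correct candidate. In one instance, called the null, the one-cell histogram is correct for every arm.*

*(b) Let $1\le\lambda\le2^{-12}\sqrt N$. Every strategy with $ER_N\le\lambda\sqrt N$ on the null has $ER_N\ge c\sqrt{ND}/\lambda$ on some instance of the family.*

On this family, for $1\le\lambda\le D^{1/4}$, Theorem 1 gives $\tilde O(\lambda\sqrt N)$ on the null and $\tilde O(D+\sqrt{ND}/\lambda)$ elsewhere. The tradeoff in (2) is thus unavoidable. For bounded $D$, the resulting $\sqrt N$ lower bound at a constant gap is known (Foster and Rakhlin, 2020; Foster et al., 2021). The new feature is its growth with $D$.

Now fix $l$. For a given list, consider the minimax expected regret over instances in which every arm has a correct candidate. Let $\mathcal R$ be its supremum over covariate spaces and lists of at most $N^3$ candidates of dimension at most $D$.

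**Corollary 1.** *Let $2\le D\le N$ and let $N$ be large. The following hold up to powers of $\log N$ and constants depending on $l,\alpha,C_0$.*

*(a) Over instances whose positive gaps are at least $\Delta\in(0,1/8]$,*
$$\mathcal R\asymp\min\{\sqrt{ND},D/\Delta\}+N^{1/2}D^{1/4}.$$

*(b) Over instances satisfying Assumption 1,*
$$\mathcal R\asymp N(D/N)^{\frac{1+\alpha}{2+\alpha}}+N^{1/2}D^{1/4}.$$

*In both cases the first term alone is the minimax rate when the correct candidates are announced.*

Up to logarithms, combining is therefore free exactly when $D\gtrsim N^{2/3}$ for a constant gap, and exactly when $D\gtrsim N^{2\alpha/(2+3\alpha)}$ under the margin condition.

### 4.3 Dimension Reduction

Let $\mathcal X=[0,1]^d$, and consider the model of Qian and Yang (2016, Section 4.3).

**Assumption 2.** *For each arm, $f_i(x)=g_i(B_i^\top x)$, where $B_i$ is a $d\times r_i$ matrix with $1\le r_i\le d$ whose columns have $\ell_1$ norm at most one. Moreover, $|g_i(u)-g_i(u')|\le\rho\|u-u'\|_\infty^{\kappa_i}$ for some $\rho\ge1$ and $0<\kappa_i\le1$.*

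We use one candidate for each $r\le d$, each integer $\nu\ge1$ with $\nu^r\le N$, and each $d\times r$ matrix $B$ with entries in $(dN)^{-1}\mathbb Z$ and columns of $\ell_1$ norm at most one. The candidate is the histogram that places $B^\top x$ in one of $\nu^r$ equal subcubes of $[-1,1]^r$. Thus $\log m=O(d^2\log(dN))$.

**Theorem 3.** *Suppose Assumptions 0–2 hold. Put $p=\max_ir_i/\kappa_i$ and assume $\alpha\le\min\{p,1+2/p\}$. With this list and $\lambda=1$,*

$$ER_N\le C(\log N)^{C}\,N^{1-\frac{1+\alpha}{2+\alpha+p}},$$

*where $C$ depends on $l,d,p,\rho,\alpha,C_0$. For given $(r_i,\kappa_i)_{i\le l}$, no strategy achieves a smaller power of $N$ uniformly over these instances.*

The strategy uses none of $B_i,r_i,\kappa_i,\rho,\alpha$. It needs no monotonicity, self-similarity or covariate density. Since $p\ge1$, every $\alpha\le1$ is covered. For $\alpha=0$ and common $(r,\kappa)$, the rate is $N^{1-1/(2+r/\kappa)}$, which is the adaptive rate sought by Qian and Yang with the reduced dimension in place of $d$.

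For $\alpha>0$, the exponent is the one found by Audibert and Tsybakov (2007) for classification without a lower bound on the density. The impossibility results cited in Section 1 concern the faster rates available with such a bound.

## 5. Conclusions

Linear models can be combined in a bandit problem with a gap-dependent oracle inequality that is polylogarithmic in the number of candidates. The optimal remainder is $N^{1/2}D^{1/4}$. It is the geometric mean of the horizon and the $\sqrt D$ observations needed to notice that a better model exists.

The results have limits. The logarithmic factors are large and have not been optimized. The lower bound uses a list of polynomial length, and we have not determined the exact cost for short lists. The candidates are linear models rather than arbitrary regression procedures. We also do not know whether Theorem 3 extends to $1+2/p<\alpha\le p$.

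## Appendix A. Lemmas and Proofs

### A.1 Proof of Theorem 1

Lemmas 1–3 concern one forecaster with a fixed input sequence and independent rewards. Within an epoch, $f$ is the vector of mean rewards and $\varepsilon=Y-f$.

**Lemma 1.** *At any time in an epoch with budget $\beta$, the following hold for every $s\in S$.*

*(a) For every vector $y$,*
$$\|(I-H_s)y\|^2\le L\min_\theta\{\|y-\Phi_s\theta\|^2+N^{-2}\|\theta\|^2\}.$$
*In particular, $\|I-H_s\|_{\rm op}^2\le L$.*

*(b) $\sum_uH_s(t,u)^2\le v_{s,t}$, $\ \sum_tv_{s,t}\le L^2\beta$, and $\sum_tz_t\le3L^2\beta$.*

*Proof of Lemma 1.* Fix $z$ and consider the subsequence of times with $z_t\ge z$. For such a time, $J_t(z)$ is the initial segment of this subsequence ending at $t$. Let $\theta_t$ minimize

$$\sum_{u\in J_t(z)}(y_u-\theta^\top\phi_{s,u})^2+N^{-2}\|\theta\|^2.$$

Evaluating the preceding criterion at $\theta_t$ shows that adding $t$ raises the minimum by at least $(y_t-\theta_t^\top\phi_{s,t})^2$. These squared residuals therefore sum to at most the minimum in (a). If $z_t=z$, then $\theta_t^\top\phi_{s,t}=(H_sy)_t$. Summing over the at most $L$ values of $z$ proves (a).

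The first claim in (b) follows from $\sum_{u\in J_t(z)}\phi_{s,u}\phi_{s,u}^\top\preceq\Sigma_{s,t}(z)$. Along the subsequence, $1-v_{s,t}(z)$ is the ratio of the determinants of this regularized Gram matrix before and after $t$ is added. Hence

$$\sum_{t:z_t\ge z}v_{s,t}(z)\le D_s\log(1+N^3)\le L\beta. \tag{3}$$

Summing over $z$ gives the second claim. If $z_t>1/T$, minimality gives $z_t<2|S|^{-1}\sum_{s\in S}v_{s,t}(z_t/2)$. So (3) yields $\sum_tz_t\le1+2L^2\beta$. □

**Lemma 2.** *Condition on the past at the start of an epoch. With probability at least $1-13m^2N^2e^{-L/8}$, the following hold throughout the epoch.*

*(a) $|\hat y_{s,t}-(H_sf)_t|\le\gamma/8$ for all $s\in S$ and $t\in O_s$.*

*(b) In every test, $\frac14\|Af\|^2-2\Gamma_{s'}\le U\le3\|Af\|^2+7\Gamma_{s'}$.*

*(c) There are at most $CL^4(\beta/\gamma^2+\pi T)$ requests.*

*Proof of Lemma 2.* It suffices to analyze the run that ignores Step 5 and continues to the end of the block or of the input. The actual epoch is an initial segment of this run. In it, $z_t$, $w_t$ and $H_s$ are deterministic. We use three standard facts.

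1. For fixed $a$, Hoeffding's inequality gives $P(|a^\top\varepsilon|>\sqrt L\|a\|)\le2e^{-2L}$.
2. The median of $L$ i.i.d. variables of variance at most $V$ is within $2\sqrt V$ of their mean, except with probability $e^{-L/8}$. This follows from the Chebyshev and Hoeffding inequalities.
3. A sum $Q$ of independent indicators satisfies $Ee^Q\le e^{2EQ}$, so $P(Q>2EQ+L)\le e^{-L}$.

By Fact 1 and Lemma 1(b), we may assume that for all $s$ and $t$,

$$|(H_s\varepsilon)_t|\le\sqrt{Lv_{s,t}},\qquad\text{and hence}\qquad\|H_s\varepsilon\|^2\le L^3\beta. \tag{4}$$

Given $Y$, the $L$ sums in Step 3 are i.i.d. with mean $(H_sY)_t$. Their variance is at most $v_{s,t}/w_t$, because $w_u\ge w_t$ on $J_t(z_t)$. By Fact 2 we may assume $|\hat y_{s,t}-(H_sY)_t|\le2\sqrt{v_{s,t}/w_t}$ for all $s,t$. If $t\in O_s$, then $w_t<1$ and $v_{s,t}\le4z_t=4w_t\gamma^2/(48^2L)$. The two errors then total at most $6\gamma/48$, which proves (a).

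For (b), first condition on the fitting coins and the rewards that they request. This fixes $\Pi$. Its range is supported on $O_s$, where the rewards are independent of the conditioning. Applying Fact 1 to an orthonormal basis of the range, we may assume $\|\Pi\varepsilon\|^2\le L^2D_{s'}$. With (4), this gives

$$\|A\varepsilon\|^2\le2\|\Pi\varepsilon\|^2+2\|H_s\varepsilon\|^2\le2\Gamma_{s'}. \tag{5}$$

Next condition on the fitting coins and on all rewards. The vectors $Z_b,Z'_b$ are independent, have mean $Y$, and have independent coordinates of variance at most $1/\pi$. Thus $\langle AZ_b,AZ'_b\rangle$ has mean $\|AY\|^2$ and variance at most

$$\frac{2\|A^\top AY\|^2}{\pi}+\frac{\|A^\top A\|_F^2}{\pi^2}\le\frac{2L\|AY\|^2}{\pi}+\frac{L^3D_{s'}}{\pi^2}.$$

Here we used $\|A\|_{\rm op}^2\le L$ and $\operatorname{rank}A\le LD_{s'}$. By Fact 2 we may assume

$$\big|U-\|AY\|^2\big|\le\tfrac12\|AY\|^2+\frac{4L+2L^{3/2}\sqrt{D_{s'}}}{\pi}\le\tfrac12\|AY\|^2+\Gamma_{s'}.$$

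By (5), $\frac12\|Af\|^2-2\Gamma_{s'}\le\|AY\|^2\le2\|Af\|^2+4\Gamma_{s'}$. This proves (b).

The expected number of requests is at most $L\sum_tw_t+2L\pi T$, so (c) follows from Lemma 1(b) and Fact 3. There are at most $mN$ pairs $(s,t)$, at most $3m^2N$ tests, and at most $N$ basis vectors per test. A union bound gives the stated probability. □

Let $\bar T\le N$ be the length of the forecaster's whole input, and define $\mathcal E_s$ as in (1) with the sum restricted to this input. Put $\mathcal E'_s=0$ if $s$ is a histogram on each of whose cells the mean reward varies by at most $\gamma/4$. Otherwise put $\mathcal E'_s=\mathcal E_s$.

**Lemma 3.** *If the conclusions of Lemma 2 hold in every epoch, then for all candidates $s_0,s_1$ the cost of the forecaster is at most*

$$CL^7\left\{\frac{D_{s_0}+\mathcal E_{s_0}+D_{s_1}+\mathcal E'_{s_1}}{\gamma^2}+\frac{\sqrt{\bar T}}{\gamma}\Big(\lambda+\frac{\sqrt{D_{s_1}}}{\lambda}\Big)\right\}.$$

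*Proof of Lemma 3.* We first count the epochs. If $\beta\ge D_{s_0}+\mathcal E_{s_0}$, then $s_0$ belongs to $S$ at the start of the stage. By Lemma 1(a), every test of $s_0$ has $\|Af\|^2\le L(\mathcal E_{s_0}+1)\le\Gamma_{s'}$, so $U\le10\Gamma_{s'}$. Thus $s_0$ is never marked, and the stage lasts until the block ends. Every budget reached therefore satisfies

$$\beta\le2(D_{s_0}+\mathcal E_{s_0})\le4N. \tag{6}$$

There are at most $L$ blocks, $L$ stages per block, and $8\log m+1\le L$ epochs per stage.

Next, consider $s\in S$ that is still unmarked after Step 4 at some time. Put

$$e=(I-H_s)f,\qquad W_s=\{u\in O_s:|\hat y_{s,u}-f_u|>\gamma\}.$$

By Lemma 2(a), $|e_u-(f_u-\hat y_{s,u})|\le\gamma/8$ on $O_s$. By Lemma 2(b), every test of $s$ against $s_1$ has $\|\Pi e\|^2\le48\Gamma_{s_1}$. We claim that

$$|W_s|\le16\big(48\Gamma_{s_1}+L\mathcal E'_{s_1}\big)/\gamma^2=:\bar W. \tag{7}$$

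Suppose first that $\mathcal E'_{s_1}=\mathcal E_{s_1}$, and use subspace (i). The squared distance from the restriction of $e$ to $O_s$ to this subspace is at most $\min_\theta\|(I-H_s)(f-\Phi_{s_1}\theta)\|^2\le L\mathcal E_{s_1}$. Hence $\|\Pi e\|^2\ge(7\gamma/8)^2|W_s|-L\mathcal E_{s_1}$, which gives (7).

Otherwise $s_1$ is a histogram with variation at most $\gamma/4$ on each cell. Suppose that at least half of the points of $W_s$ are underestimated. The opposite case is symmetric and uses the decreasing order. In a cell containing such points, let $u^*$ be the last of them in the increasing order, and let $j$ be its position. Every $u$ in the first $j$ positions satisfies

$$f_u-\hat y_{s,u}\ge f_{u^*}-\gamma/4-\hat y_{s,u^*}>3\gamma/4,$$

so $e_u\ge\gamma/2$. The groups lying wholly within these positions cover at least $j/2$ points. Summing over cells gives $\|\Pi e\|^2\ge(\gamma^2/4)|W_s|/4$, and (7) follows.

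Now examine an epoch just before its last input, when fewer than $|S|/8$ candidates are marked. Suppose a mistake occurred at an earlier time $u$. At least half of $S$ had $|\hat y_{s,u}-f_u|>\gamma$. By Step 1 and Markov's inequality, at most a quarter had $v_{s,u}>4z_u$. Hence $u\in W_s$ for at least $|S|/8$ unmarked candidates. By (7), the epoch contains at most $8\bar W+1$ mistakes.

Add the requests from Lemma 2(c) and sum over at most $L^3$ epochs. The lemma follows from (6), $T\le\bar T$, $\pi T\le\lambda\sqrt T/\gamma$ and $1/\pi\le1+\gamma\sqrt T/\lambda$. □

*Proof of Theorem 1.* Condition on the covariates. Give each forecaster its own independent copy of its arm's reward at every time. At most one copy is observed in a round, so the law of the game is unchanged.

Order the forecasters lexicographically by $(k,i)$. By induction, the entire input of a forecaster is determined by the coins and rewards of those preceding it. Conditionally on these, it has a fixed input and independent rewards, so the lemmas apply. There are at most $lN$ forecasters, each with at most $N$ nonempty epochs. The conclusions of Lemma 2 therefore hold everywhere, except with probability $13lm^2N^4e^{-L/8}\le1/N$.

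Suppose a round reaches level $k$ with no mistake at a lower level. By the elimination rule, $\mathcal A_k$ contains every optimal arm, and each of its arms has gap at most $8\gamma_k$. The arm eventually pulled belongs to $\mathcal A_k$.

Fix $q\le K$, and let $Q_{k,i}$ be the cost of forecaster $(k,i)$. A round whose first request or mistake occurs at level $k\le q$ has regret at most $8\gamma_k$. Every other round has regret at most $4\gamma_q$. Therefore

$$R_N\le4\gamma_qG(4\gamma_q)+8\sum_{k\le q}\sum_{i=1}^l\gamma_kQ_{k,i}. \tag{8}$$

For $\epsilon<4/N$, inequality (2) follows from $R_N\le N$. Otherwise take the smallest $q$ with $4\gamma_q\le\epsilon$, so that $\sum_{k\le q}\gamma_k^{-1}\le16/\epsilon$. For each arm, apply Lemma 3 with $s_0=s_1$ equal to the minimizer in (2). Since $q\le L$, (8) gives (2). □

**Remark 1.** Suppose the player is told to use candidate $s$ for an arm. Keep $S=\{s\}$ and $\beta=D_s$, and drop the testing coins and Steps 4–5. With $O_s$ and $W_s$ defined as before, every mistake lies in $W_s$. Lemmas 1(a) and 2(a) give $(7\gamma/8)^2|W_s|\le L(\mathcal E_s+1)$ in each block. Then (8) yields (2) for these candidates without the term containing $\sqrt N$.

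### A.2 Proofs of Theorem 2 and Corollary 1

In all lower bounds, arms other than the first two have reward zero.

*Proof of Theorem 2.* Put $D_0=D-1$ and $M=\lceil12D_0\log(2N)\rceil$. The covariate $(x_0,\dots,x_M)$ is uniform on $[0,1]^{M+1}$. For each power of two $J\le N$, cut the cube into $J$ equal slabs according to $x_0$. For each slab $j$ and coordinate $1\le a\le M$, include the histogram that cuts this slab into $D_0$ equal cells according to $x_a$, with the rest of the cube as one more cell. Include also the one-cell histogram. The list has at most $1+2NM\le N^3$ members.

In every instance $f_1\equiv5/8$. In the null, $f_2\equiv1/2$. In instance $(J,j,a,\sigma)$, where $\sigma\in\{-1,1\}^{D_0}$, the function $f_2$ equals $1/2+\sigma_h/4$ on cell $h$ of slab $j$, and $1/2$ elsewhere. This gives (a).

For (b), let $P_0$ be the law of the history under the null, and put $q=\lfloor\sqrt{D_0}/2\rfloor$. Choose a power of two with $64\lambda\sqrt{N/D_0}\le J<128\lambda\sqrt{N/D_0}$. Then $N/J\ge32\sqrt{D_0}$. Draw $(j,a)$ uniformly and independently of the null history, and consider four events.

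1. Arm 2 is pulled more than $q$ times in slab $j$. Its expected total number of pulls is at most $8\lambda\sqrt N$, so this has probability at most $8\lambda\sqrt N/(J(q+1))\le1/4$.
2. Some two of the $N$ covariates fall in the same interval of the $D_0$-grid in at least $2M/D_0$ of the coordinates $1,\dots,M$. By Chernoff's bound, this has probability at most $N^2e^{-M/(3D_0)}\le1/64$.
3. Neither event above occurs, but two pulls of arm 2 in slab $j$ share a cell for coordinate $a$. Conditioning on the history and $j$ bounds the probability by $\binom q2\cdot2/D_0\le1/4$.
4. Slab $j$ receives fewer than $N/(2J)$ covariates. This has probability at most $e^{-N/(8J)}\le e^{-4}$.

With probability at least $0.4$, none of these occurs. On that event, the pulls of arm 2 in slab $j$ lie in distinct cells, and there are at least $N/(2J)-q\ge N/(4J)$ rounds in the slab at which arm 2 is not pulled.

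The likelihood ratio of instance $(J,j,a,\sigma)$ with respect to $P_0$ is

$$\Lambda_\sigma=\prod_n\big(1+\tfrac12\sigma_{h(n)}(2Y_n-1)\big),$$

where the product is over the pulls of arm 2 in slab $j$, $Y_n$ is the observed reward, and $h(n)$ is the cell of $X_n$. Let $\sigma$ be uniform. When these cells are distinct, independence of the signs gives $E_\sigma[\Lambda_\sigma\mathbf 1\{\sigma_h=1\}]\ge1/4$ for every $h$. Not pulling arm 2 in a cell with positive sign costs at least $1/8$. The expected regret, averaged over $(j,a,\sigma)$, is therefore at least

$$0.4\cdot\frac14\cdot\frac18\cdot\frac{N}{4J}\ge c\,\frac{\sqrt{ND}}{\lambda}.\qquad\square$$

The next lemma is the usual hypercube bound, in the style of Rigollet and Zeevi (2010).

**Lemma 4.** *Let $0<\epsilon\le1/8$. Let i.i.d. covariates put mass $\mu/D$ on each of $D$ points, and the remaining mass on one extra point. Rewards are Bernoulli, with $f_1\equiv1/2$, $f_2=1/2+\sigma_h\epsilon$ at point $h$, and $f_2=3/8$ at the extra point. Every strategy has $ER_N\ge c\min\{N\mu\epsilon,D/\epsilon\}$ for some $\sigma\in\{-1,1\}^D$. If $\mu=\epsilon^\alpha$, these instances satisfy Assumption 1.*

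*Proof of Lemma 4.* Take two sign vectors that differ only at $h$. Denote their laws by $P_-,P_+$, and their expected regrets at point $h$ by $R_-,R_+$. Under $P_-$, arm 2 is pulled there at most $R_-/\epsilon$ times in expectation. Each such pull contributes at most $22\epsilon^2$ to the Kullback–Leibler divergence. The Bretagnolle–Huber inequality $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$, applied at each time $n$ conditionally on $X_n$ being point $h$, gives

$$R_-+R_+\ge\frac{N\mu\epsilon}{2D}\,e^{-22\epsilon R_-}.$$

Hence $R_-+R_+\ge c\min\{N\mu\epsilon/D,1/\epsilon\}$. Average over the signs and sum over $h$. The margin claim holds because the gap is $\epsilon$ on mass $\epsilon^\alpha$ and is $1/8$ elsewhere. □

*Proof of Corollary 1.* For the upper bounds, use Theorem 1 with $\lambda=D^{1/4}$, or Remark 1 when the candidates are announced. In (a), take $\epsilon=\Delta/2$ or $\epsilon=\sqrt{D/N}$. In (b), take $\epsilon=(D/N)^{1/(2+\alpha)}$ and use $EG(\epsilon)\le C_0N\epsilon^\alpha$. The exceptional event contributes at most one to $ER_N$.

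The instances of Theorem 2 belong to both classes, and $\lambda=D^{1/4}$ gives the lower bound $cN^{1/2}D^{1/4}$. For the first terms, apply Lemma 4 with $D-1$ points, so that a single histogram with $D$ cells is correct. In (a), take $\mu=1$ and $\epsilon=\max\{\Delta,\sqrt{D/N}/8\}$. In (b), take $\epsilon=(D/N)^{1/(2+\alpha)}/8$ and $\mu=\epsilon^\alpha$. □

### A.3 Proof of Theorem 3

Constants may now depend on $l,d,p,\rho,\alpha,C_0$, and we may assume that $N$ is large.

Given a real $D\in[1,N]$, round the entries of $B_i$ toward zero to the grid, and take $\nu=\lfloor D^{1/r_i}\rfloor$. Two points $x,x'$ in one cell of this candidate satisfy

$$\|B_i^\top(x-x')\|_\infty\le2/\nu+2/N\le8D^{-1/r_i}.$$

So the list contains a histogram with at most $D$ cells, on each of which $f_i$ varies by at most $8\rho D^{-1/p}$.

Put $\gamma_*=N^{-1/(2+\alpha+p)}$ and $R_*=N\gamma_*^{1+\alpha}$. Let $\tilde G_k$ count the rounds with $f_{(1)}(X_n)-f_{(2)}(X_n)\le8\gamma_k$. By Assumption 1 and Fact 3 in the proof of Lemma 2, there is $C_1$ such that, with probability at least $1-1/N$,

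$$\tilde G_k\le C_1N\gamma_k^\alpha\qquad\text{whenever }\gamma_k\ge\gamma_*.$$

We work on this event and on the event from the proof of Theorem 1.

Suppose that $\gamma=\gamma_k\ge\gamma_*$ and that each forecaster at level $k$ receives at most $(C_1+1)N\gamma^\alpha$ inputs. In Lemma 3, let $s_0$ be the histogram above with $D=(N\gamma^\alpha)^{p/(2+p)}$. Then $D_{s_0}+\mathcal E_{s_0}\le C(N\gamma^\alpha)^{p/(2+p)}$. Let $s_1$ be the histogram with $D=(32\rho/\gamma)^p\le N$, for which $\mathcal E'_{s_1}=0$. We obtain

$$\gamma\sum_iQ_{k,i}\le CL^7\Big\{\frac{(N\gamma^\alpha)^{p/(2+p)}}{\gamma}+\gamma^{-1-p}+\sqrt{N\gamma^{\alpha-p}}\Big\}\le\Lambda R_*, \tag{9}$$

where $\Lambda=3CL^7\ge1$. The last step holds because each of the three terms equals $R_*$ at $\gamma=\gamma_*$, and is nonincreasing in $\gamma$ when $\alpha\le\min\{p,1+2/p\}$.

Let $q$ be the last level with $\gamma_q\ge\Lambda\gamma_*$. We verify the bound on the number of inputs for all $k\le q$ by induction. A round shown to a forecaster at level $k$ has at least two active arms. It is therefore counted in $\tilde G_k$, or it contains a mistake at a lower level. By (9) at the lower levels, the number of such rounds is at most

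$$\tilde G_k+\sum_{j<k}\frac{\Lambda R_*}{\gamma_j}\le C_1N\gamma_k^\alpha+\frac{\Lambda N\gamma_*^{1+\alpha}}{\gamma_k}\le(C_1+1)N\gamma_k^\alpha.$$

Thus (9) holds for every $k\le q$. Since $G(4\gamma_q)\le\tilde G_q$ and $\gamma_q<2\Lambda\gamma_*$, inequality (8) gives

$$R_N\le C(\Lambda^{1+\alpha}+L\Lambda)R_*.$$

The exceptional events add at most two to the expectation. This proves the upper bound.

For the lower bound, label as arm 2 an arm whose parameters $(r,\kappa)$ satisfy $r/\kappa=p$. Apply Lemma 4 with $\epsilon=\gamma_*/8$ and $\mu=\epsilon^\alpha$. Place the points on a grid of spacing $(2\epsilon)^{1/\kappa}$ in $[0,1/2]^r\times\{0\}^{d-r}$, and the extra point at $(1,\dots,1)$. The grid has at least $c\epsilon^{-p}$ points. The prescribed values of $f_2$ are $\kappa$-Hölder with constant one in the first $r$ coordinates. McShane's extension, truncated to $[0,1]$, gives a link satisfying Assumption 2. Lemma 4 then yields

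$$ER_N\ge c\min\{N\epsilon^{1+\alpha},\epsilon^{-1-p}\}\ge cR_*.\qquad\square$$
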